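# Approximation Thresholds for the Covering Steiner Forest Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covering Steiner forest problem has the same input as the covering Steiner problem: an edge-weighted graph, groups of vertices, and a requirement for each group. It asks for a cheapest subgraph in which every group has its required number of vertices in a single component. Different groups may use different components.

When one tree must serve all groups, the largest requirement $K$ is known to drop out of the approximation ratio. We show that for forests it governs the ratio, and we determine how when the input graph is a tree. Let $n$ be the number of vertices plus the number of groups, and let $K\le\max\{2,\log^a n\}$. Assuming that NP has no randomized quasi-polynomial algorithm, the best ratio on trees is $(\log n)^{\gamma\pm o(1)}$, where $\gamma=2$ for $a\le1$, $\gamma=1+a$ for $1\le a\le2$, and $\gamma=3$ for $a\ge2$.

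On general graphs with $m$ groups we give an $O(\log^3m)$-approximation. If several groups may be required to share a component, we give an $O(\log^4n)$-approximation. For unrestricted requirements, both exponents are optimal under the same assumption.

## 1 Introduction

### 1.1 Problem statement

We are given an undirected graph $G=(V,E)$ with nonnegative rational edge costs $c$, groups $g_1,\dots,g_m\subseteq V$, and integer requirements $k_i\le|g_i|$. A subgraph *serves* $g_i$ if one of its components contains at least $k_i$ vertices of $g_i$. The *covering Steiner forest problem* is to find a cheapest subgraph serving all groups. We put $n=|V|+m$ and $K=\max_i k_i$.

### 1.2 Notation

Logarithms are binary, and are taken to be at least 1 in asymptotic bounds. We write $\mathbf E[X;\mathcal E]$ for $\mathbf E[X\mathbf 1_{\mathcal E}]$, and $\partial Q$ for the set of edges leaving $Q\subseteq V$.

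Put $\lambda=1+\ln m$. Among at most $m$ nonnegative numbers $y_i$ with positive sum there is one, $\tau$, such that

$$\tau\cdot|\{i:y_i\ge\tau\}|\ \ge\ \frac1\lambda\sum_i y_i. \tag{1.1}$$

Otherwise the $j$th largest would be below $\sum_i y_i/(j\lambda)$ for every $j$, and summing gives a contradiction.

### 1.3 Assumptions

We assume that the instance is feasible and that all $k_i\ge2$, since a smaller requirement is met without any edge. In Sections 2 and 3, $G$ is a tree.

The lower bounds assume

$$\mathrm{NP}\not\subseteq\mathrm{BPTIME}\big(2^{\mathrm{polylog}(n)}\big). \tag{H}$$

Our reductions are deterministic, so for deterministic algorithms one may replace BPTIME by DTIME.

### 1.4 Special cases

With one group the problem contains $k$-MST, and with $k_i=|g_i|$ it is Steiner forest. Both have constant-factor approximations [7, 9].

The rooted covering Steiner problem is also a special case. Attach $|g_i|$ new members of $g_i$ to the root by free edges, and raise $k_i$ by the same amount. For that problem on trees, Konjevod, Ravi and Srinivasan [14] obtained the ratio $O(\log N\log(mK))$, where $N$ is the largest group size. They used the rounding of Garg, Konjevod and Ravi [8], and gave a second algorithm for large $K$.

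Gupta and Srinivasan [10] then removed the dependence on $K$. Building on Hajiaghayi and Yun [11], Belgi and Nutov [1] recently reached $O(\log^2m)$ on general graphs. Their bound also covers the version with several roots, in which each group is assigned its root in advance. Halperin and Krauthgamer [12] proved $\log^{2-\epsilon}$ hardness already for unit requirements on trees. Thus, when roots are prescribed, the exponent is 2 whatever $K$ is.

In the forest problem each group chooses where it is served. The closest studied problem with this feature is generalized connectivity, where a component must meet both sets of a pair [1, 3]. We know of no earlier treatment of the covering Steiner forest problem itself.

### 1.5 Results

For $a\ge0$ let $\gamma(a)=\min\{3,\max\{2,1+a\}\}$.

**Theorem 1.1.** *On trees, a randomized polynomial-time algorithm achieves, with high probability, the ratio*
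$$O\big(\log n\cdot\min\{(K+\log n)\log K,\ \log^2n\}\big).$$
*For $K\le\max\{2,\log^an\}$ this is $O(\log^{\gamma(a)}n\,\log\log n)$.*

**Theorem 1.2.** *Fix $a\ge0$ and $\epsilon>0$. Under (H), no polynomial-time algorithm achieves the ratio $\log^{\gamma(a)-\epsilon}n$ on trees with $K\le\max\{2,\log^an\}$.*

Up to factors $\log^{o(1)}n$, requirements below $\log n$ therefore have no effect. From there the ratio grows *linearly* in $K$, until it levels off at $K=\log^2n$. In particular, every exponent between 2 and 3 occurs as an approximation threshold.

**Theorem 1.3.** *On general graphs there is a deterministic polynomial-time $O(\log^3m)$-approximation, for arbitrary requirements.*

In the *bundled* problem the groups are partitioned into bundles, and all groups of a bundle must be served by one component. Each bundle is thus a whole covering Steiner instance.

**Theorem 1.4.** *The bundled problem has a deterministic polynomial-time $O(\log^4n)$-approximation on general graphs. Under (H) it has no polynomial-time $\log^{4-\epsilon}n$-approximation for any fixed $\epsilon>0$, even on trees with unit requirements.*

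We do not determine the threshold on general graphs when $K$ is well below $\log^2n$.

The three logarithms have separate sources: greedy covering, the depth of the tree, and the different scales at which groups are fractionally served. Combining known ideas [3, 13, 14] to pay for all three is routine. The new algorithmic point is that the last two need not multiply. Depth hurts the rounding only when members of a group arrive in clumps, and a clump can be enlarged until it serves the group by itself. The lower bound shows that essentially no further saving is possible.

## 2 A linear relaxation

### 2.1 Density

The *density* of a subgraph is its cost divided by the number of remaining groups it serves. Let $T^*$ be a tree of minimum density. If $m'$ groups remain, some component of an optimal solution has density at most $\mathrm{OPT}/m'$.

Suppose we can always find a subgraph whose density is within a factor $R$ of that of $T^*$. Buying such subgraphs until no group remains then costs at most $\lambda R\cdot\mathrm{OPT}$, by the usual harmonic charging.

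By trying polynomially many possibilities, we may assume that we know a vertex $r$ of $T^*$, the number $d\ge1$ of groups it serves, and a number $B$ with $c(T^*)\le B\le2c(T^*)$.

### 2.2 The relaxation

Root $G$ at $r$. Let $c_v$ be the cost of the parent edge of $v$, with $c_r=0$. Write $v\preceq u$ if $v$ is $u$ or a descendant of $u$. The variables $x_v,y_i\in[0,1]$ satisfy

$$x_r=1,\qquad x_v\le x_u\ \ (v\preceq u),\qquad \sum_vc_vx_v\le B,\qquad \sum_iy_i\ge d.$$

For each $i$ and each $A\subseteq g_i$ with $q=k_i-|A|\ge1$, we also require that there exist numbers $f_v$, $v\in g_i\setminus A$, with

$$0\le f_v\le\frac{x_v}q,\qquad \sum_{v\preceq u}f_v\le x_u\ \ (u\in V),\qquad \sum_vf_v=y_i. \tag{2.1}$$

These are the subtree constraints of [14], strengthened by knapsack-cover inequalities [2] in the manner of Im, Nagarajan and van der Zwaan [13]. The incidence vector of $T^*$ satisfies them: if $T^*$ serves $g_i$, put $f_v=1/q$ on $q$ of its members outside $A$.

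We need (2.1) only for the sets

$$A_i=\{v\in g_i:x_v\ge y_i/32\}.$$

Given $(x,y)$, we test these $m$ conditions by linear programming. A failed test gives, by duality, a violated inequality of polynomial encoding length that $T^*$ satisfies. As in [2], the ellipsoid method therefore finds a point passing all tests in polynomial time.

### 2.3 A normal form

We modify this point in four steps. Let $S=\lceil\log K\rceil$.

1. Keep only the set $I$ of groups with $y_i\ge1/(2m)$. Their values $y_i$ sum to at least $d/2$.
2. Delete the vertices with $x_v<1/(64n^2)$. For $i\in I$, this removes no vertex of $A_i$ and at most half of the flow $f$. Scale each flow down to total $y_i/2$.
3. Round each $x_v$ up to a power of 2. Subdivide edges so that $x$ stays equal or halves along each edge, leaving the original cost on the lowest piece. Contract the edges along which $x$ stays equal. Call the resulting vertices *nodes*. The cost $c(u)$ of a node is the sum of $c_v$ over its vertices.
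4. Place a path of $S$ empty nodes above the root, and multiply $x$ and all flows by $2^{-S}$.

Extend $x$ to the new path, so that $x_u=2^{-\mathrm{depth}(u)}$ for every node. There are $D=O(\log n)$ levels, and all costs and group members lie at depth at least $S$. A rooted subtree of nodes corresponds to a connected subgraph of $G$ of the same cost. We identify a member with its node when speaking of depth or ancestors.

Put $\mu_i=2^{-S}y_i/2$ and $\Lambda=\sum_uc(u)x_u$. Each $\mu_i$ with $i\in I$ is at least $1/\mathrm{poly}(n)$, and

$$\Lambda\Big/\sum_{i\in I}\mu_i\ \le\ 8B/d. \tag{2.2}$$

Members of $A_i$ have $x_v\ge\mu_i/16$. Call $i$ *settled* if $|A_i|\ge k_i$. For an unsettled group put $q_i=k_i-|A_i|$. The weights $w_v=f_v/x_v$ on its surviving members outside $A_i$ satisfy

$$w_v\le\frac1{q_i},\qquad x_v\le\frac{\mu_i}8,\qquad \sum_vw_vx_v=\mu_i,\qquad \sum_{v\preceq u}w_vx_v\le x_u. \tag{2.3}$$

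## 3 The main algorithm

Give each node $u$ other than the top one an independent fair coin $\xi_u\in\{0,1\}$. Let $T_0$ consist of the nodes whose path from the top has all coins equal to 1. This is the rounding of [8].

For $1\le s\le S$, let the *thickening* $T_s$ consist of $T_0$ and all nodes at most $s$ levels below a node of $T_0$. A node of depth at least $S$ lies in $T_s$ exactly when its $s$th ancestor lies in $T_0$. This has probability $2^sx_u$, so $\mathbf E[c(T_s)]=2^s\Lambda$.

Fix an unsettled group, drop its index, and put

$$Z_s=\sum_vw_v\mathbf 1[v\in T_s].$$

Since $w_v\le1$, the tree $T_s$ serves the group whenever $Z_s\ge K$.

We have $\mathbf E[Z_0]=\mu$. Two members with lowest common ancestor $u$ both lie in $T_0$ with probability $x_vx_{v'}/x_u$. Hence (2.3) gives

$$\mathbf E[Z_0^2]\le\sum_vw_vx_v\sum_{u\succeq v}\frac1{x_u}\sum_{v'\preceq u}w_{v'}x_{v'}\le D\mu. \tag{3.1}$$

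This is the counterpart of the correlation bound in [14]. The next theorem says that either thickening serves the group efficiently, or the factor $D$ can be replaced by $O(\log K)$.

**Theorem 3.1.** *Every unsettled group satisfies at least one of the following.*

*(a)* $\Pr[Z_0\ge K]\ge\mu/(16D)$.

*(b)* $\sum_{s=1}^S2^{-s}\Pr[Z_s\ge K]\ge\mu/(8K)$.

*(c) There is a random variable $Y$ with $0\le Y\le Z_0$, $\mathbf E[Y]\ge\mu/2$ and $\mathbf E[Y^2]\le(S+4)\mu$.*

### 3.1 Proof of Theorem 3.1

Let $M_s=\mathbf E[Z_s;Z_s<K]$.

**Lemma 3.2.** *For $0\le s<S$ we have $M_s\le\frac12M_{s+1}+K\Pr[Z_{s+1}\ge K]$.*

*Proof.* Splitting according to the value of $Z_{s+1}$,
$$M_s\le\mathbf E[Z_s;Z_{s+1}<K]+K\Pr[Z_{s+1}\ge K].$$

Let $u$ be the $s$th ancestor of a member $v$. Then $v\in T_s$ exactly when $v\in T_{s+1}$ and $\xi_u=1$. The event $v\in T_{s+1}$ does not depend on $\xi_u$, and $Z_{s+1}$ is nondecreasing in $\xi_u$. Conditioning on all other coins gives
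$$\Pr[v\in T_s,\ Z_{s+1}<K]\le\tfrac12\Pr[v\in T_{s+1},\ Z_{s+1}<K].$$
Multiply by $w_v$ and sum. $\square$

Suppose that (a) and (b) fail. By Cauchy–Schwarz and (3.1), $\mathbf E[Z_0;Z_0\ge K]\le\mu/4$, so $M_0\ge3\mu/4$. Iterating the lemma,

$$M_0\le2^{-S}M_S+2K\sum_{s=1}^S2^{-s}\Pr[Z_s\ge K].$$

Therefore $2^{-S}M_S\ge\mu/2$.

Scan the members in a fixed order of nondecreasing depth. *Admit* $v$ if $v\in T_S$ and the members admitted before it have total weight less than $K$. The admission of $v$ depends only on coins of depth at most $\mathrm{depth}(v)-S$. Define

$$Y'=2^{-S}\sum_{v\text{ admitted}}w_v,\qquad Y=\sum_{v\text{ admitted}}w_v\mathbf 1[v\in T_0].$$

We have $Y'\le2^{-S}Z_S$, with equality if $Z_S<K$. Thus $\mu/2\le\mathbf E[Y']\le\mu$. Also $Y'\le(K+1)2^{-S}\le2$, so $\mathbf E[Y'^2]\le2\mu$.

Telescoping $2^{-s}\mathbf 1[v\in T_s]$ from $s=0$ to $s=S$ gives

$$Y-Y'=\sum_u a_u\,\mathbf 1[\mathrm{parent}(u)\in T_0]\,\big(\xi_u-\tfrac12\big).$$

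Here $a_u$ is the sum of $w_vx_v/x_u$ over the admitted $v\preceq u$ lying fewer than $S$ levels below $u$.

The coefficient of $\xi_u-\frac12$ depends only on coins of depth smaller than that of $u$. The terms therefore have mean zero and are pairwise orthogonal. In particular, $\mathbf E[Y]=\mathbf E[Y']\ge\mu/2$.

Define $\bar a_u$ like $a_u$, but without the admission condition. By (2.3), $a_u\le\bar a_u\le1$. Each member is counted at exactly $S$ nodes, so $\sum_ux_u\bar a_u=S\mu$. Hence

$$\mathbf E[(Y-Y')^2]\le\frac14\sum_u2x_u\bar a_u=\frac{S\mu}2.$$

Finally, $\mathbf E[Y^2]\le2\mathbf E[Y'^2]+2\mathbf E[(Y-Y')^2]\le(S+4)\mu$. This proves (c). $\square$

### 3.2 Analysis

**Lemma 3.3.** *Suppose $0\le Y\le Z_0$, $\mathbf E[Y]\ge\mu/2$ and $\mathbf E[Y^2]\le\sigma\mu$. With probability at least $1/2$, the union of $t\ge32(\sigma+1)/\mu$ independent copies of $T_0$ contains $q$ members outside $A$.*

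*Proof.* Consider a round that begins with a collected set $C$ of fewer than $q$ such members. Put
$$X=\max\Big\{0,\ Y-\sum_{v\in C}w_v\mathbf 1[v\in T_0]\Big\}.$$
The round collects at least $qX$ new members. By (2.3), $\sum_{v\in C}w_vx_v\le\mu/8$, so $3\mu/8\le\mathbf E[X]\le\mu$. By Cauchy–Schwarz,

$$\mathbf E[\min\{X,1\}]\ge\mathbf E\Big[\frac X{1+X}\Big]\ge\frac{\mathbf E[X]^2}{\mathbf E[X+X^2]}\ge\frac{\mu}{8(\sigma+1)}.$$

The values $\min\{X,1\}$ sum to less than 2 over all such rounds. If $p$ is the probability of failure after $t$ rounds, then $tp\mu/(8(\sigma+1))\le2$. So $p\le1/2$. $\square$

*Proof of Theorem 1.1.* The algorithm samples from three kinds of distributions.

1. Take $T_0$.
2. Take $T_s$ with probability $2^{-s}$ for $1\le s\le S$, and nothing otherwise.
3. For $\tau\in\{\mu_i:i\in I\}$ and $\sigma\in\{S+4,D\}$, take all nodes with $x_u\ge\tau/16$, together with $\lceil32(\sigma+1)/\tau\rceil$ independent copies of $T_0$.

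Their expected costs are at most $\Lambda$, $S\Lambda$ and $O(\sigma\Lambda/\tau)$, respectively.

Classify the groups by Theorem 3.1, placing settled groups in class (c). Some class has total mass $\mu^*\ge\frac13\sum_{i\in I}\mu_i$.

- If it is (a), the first distribution serves at least $\mu^*/(16D)$ groups in expectation.
- If it is (b), the second serves at least $\mu^*/(8K)$ in expectation.
- If it is (c), choose $\tau$ by applying (1.1) to this class, and take $\sigma=S+4$. The third distribution contains $A_i$ whenever $\mu_i\ge\tau$. By Lemma 3.3 it serves at least $\mu^*/(2\lambda\tau)$ groups in expectation.

Alternatively, by (3.1), the last argument applies to all of $I$ with $Y=Z_0$ and $\sigma=D$. By (2.2), one of the distributions thus has a ratio of expected cost to expected number of groups served of at most

$$\rho=O\big(\min\{D+KS+\lambda S,\ \lambda D\}\big)\cdot B/d.$$

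Let $X\le m$ be the number of groups served by a sample $F$ from this distribution. Then $\mathbf E[X]\ge1/\mathrm{poly}(n)$. If $\rho=0$, any sample with $X>0$ will do. Otherwise $X-c(F)/(2\rho)$ is at most $m$ and has mean at least $\mathbf E[X]/2$, so it is positive with probability $1/\mathrm{poly}(n)$.

We sample each distribution polynomially often and keep the subgraph of least density. With high probability this density is at most $2\rho$. Section 2.1 completes the proof. $\square$

## 4 Large requirements: the lower bound

We reduce from the satisfiability of a 3-CNF formula $\varphi$. The notation of Sections 2 and 3 is not used here.

### 4.1 Projection games

A *game* is a biregular bipartite multigraph on $U\cup W$. It has a label set $\Sigma_u$ for each $u\in U$, a label set $\Sigma$ for $W$, and a map $\pi_e:\Sigma_u\to\Sigma$ for each edge $e=(u,w)$. A partial labeling *satisfies* $e$ if $\pi_e$ sends the label of $u$ to that of $w$. The *value* is the largest fraction of edges that can be satisfied.

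The game is *$\delta$-smooth* if any two distinct labels of any $u$ have the same image on at most a $\delta$ fraction of the edges at $u$.

**Lemma 4.1.** *Given $\varphi$ and an integer $\ell\ge1$, one can construct a $2^{-\ell}$-smooth game in time $\exp(\ell\log^{O(1)}|\varphi|)$. Its value is 1 if $\varphi$ is satisfiable and at most $2^{-\ell}$ otherwise. The degree on the side $W$ is a power of 2.*

This is a standard algebraic construction, which we include to verify the smoothness. We use the low-degree test of Raz and Safra [15] in its list-decoding form (see also [4]).

> There is a constant $c$ with the following property. Let $0<\delta\le1/2$, and let $\mathbb F$ be a finite field with $|\mathbb F|\ge(rt/\delta)^c$. For every $f:\mathbb F^r\to\mathbb F$ there is a list of at most $\delta^{-c}$ polynomials of degree at most $t$ such that the following holds. Assign to each plane any polynomial of degree at most $t$, and choose a random plane and a random point on it. Then with probability at most $\delta$, the plane's polynomial agrees with $f$ at the point while no listed polynomial does.

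*Proof of Lemma 4.1.* Index the variables of $\varphi$ by $\{0,1\}^d$, where $d=O(\log|\varphi|)$. Put $\nu=3d+3$ and $t=3\nu$. Let $\mathbb F$ have characteristic 2 and sufficiently large order $(\nu2^\ell)^{O(1)}$.

Write $y\in\mathbb F^\nu$ as $(y^1,y^2,y^3,b_1,b_2,b_3)$. Let $\chi$ be the multilinear polynomial whose value at a Boolean point indicates whether $\varphi$ has the clause "variable $y^i$ equals $b_i$ for some $i\le3$". Consider the equation

$$\chi(y)\prod_{i=1}^3\big(A(y^i)-b_i\big)=\sum_{k=1}^\nu Q_k(y)\,y_k(y_k-1). \tag{4.1}$$

Fix distinct $\beta_0,\dots,\beta_\nu\in\mathbb F$. A polynomial $P$ on $\mathbb F^{\nu+1}$ *passes at $y$* if (4.1) holds with $A=P(\beta_0,\cdot,0,\dots,0)$ and $Q_k=P(\beta_k,\cdot)$.

If $\varphi$ is satisfiable, let $A$ be the multilinear extension of a satisfying assignment. The left side then vanishes on the Boolean cube, so division gives suitable $Q_k$ of degree at most $2\nu$. Interpolation gives a $P$ of degree at most $t$ that passes everywhere.

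If $\varphi$ is unsatisfiable, (4.1) always fails at some Boolean point. By the Schwartz–Zippel lemma, each $P$ of degree at most $t$ then passes at no more than a $4t/|\mathbb F|$ fraction of the points $y$.

The test at $y$ reads three points and part of a line. Choose an affine map $\iota_y:\mathbb F^4\to\mathbb F^{\nu+1}$ whose image contains them, and fix a preimage of each point read. Let $W=\mathbb F^{\nu+1}$ and $\Sigma=\mathbb F$. A vertex of $U$ is a tuple $u=(y,z_0,z_1,z_2)$ with $z_j\in W$. It defines the map

$$\Gamma_u(s,\alpha_0,\alpha_1,\alpha_2)=\iota_y(s)+\alpha_0z_0+\alpha_1z_1+\alpha_2z_2.$$

The labels of $u$ are the polynomials of degree at most $t$ in seven variables whose values at the fixed preimages $(s,0,0,0)$ pass the test.

Fix a set $\mathbb F'\subseteq\mathbb F\setminus\{0\}$ of size $|\mathbb F|/2$. For every $p\in\mathbb F^4\times\mathbb F'\times\mathbb F^2$, join $u$ to $\Gamma_u(p)$, with evaluation at $p$ as the projection. Since $\alpha_0\ne0$, the graph is biregular, and its degrees are powers of 2. The game is $(2t/|\mathbb F|)$-smooth and has size $|\mathbb F|^{O(t^7)}$. In the satisfiable case, the labels $P\circ\Gamma_u$ and $P(w)$ satisfy all edges.

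In the unsatisfiable case, take labels $a_u$ on $U$ and $f$ on $W$. Let $P_1,P_2,\dots$ be the list for $f$ with $\delta=2^{-\ell-1}$. The vectors $z_1,z_2$ are dependent with probability at most $2/|\mathbb F|$. Otherwise, for fixed $y,s,\alpha_0$, varying $(\alpha_1,\alpha_2)$ traces a uniformly random plane, on which $a_u$ defines a polynomial.

So, apart from probability $\delta+2/|\mathbb F|$, a satisfied edge has $a_u(p)=P_k(\Gamma_u(p))$ for some $k$. In that event either $a_u=P_k\circ\Gamma_u$ and $P_k$ passes at $y$, or two distinct polynomials agree at $p$. The value is therefore at most $\delta+(2+6t\delta^{-c})/|\mathbb F|\le2^{-\ell}$. $\square$

### 4.2 The cost of depth

The next lemma is a form of the recursive construction of Halperin and Krauthgamer [12], built on a set system in the style of Feige [6]. We prove the exact version we need.

**Lemma 4.2.** *For $h\ge2$ one can construct, in time $\exp(h\log h\,\log^{O(1)}|\varphi|)$, a rooted tree $R$ with edge costs and sets of leaves $B_\omega$, $\omega\in\Omega$, such that for uniformly random $\omega$:*

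1. *If $\varphi$ is satisfiable, a rooted subtree of cost 2 meets every $B_\omega$.*
2. *Otherwise, every rooted subtree $F$ meets $B_\omega$ with probability at most $144\,c(F)/h$.*
3. *Each leaf belongs to $B_\omega$ with probability at most the cost of its edge.*

*Proof.* Put $M=h+12$ and take the game of Lemma 4.1 with $\ell=\lceil3\log M\rceil$. An *element* is a pair $(w,H)$. Here $H$ comes from a 3-wise independent uniform family of maps from $\Sigma$ to the edges at $w$. Truncated quadratic polynomials over a field of characteristic 2 give such families, of the same polynomial size for all $w$.

The set $(u,a)$ contains $(w,H)$ if $H(\pi_e(a))=e$ for some edge $e=(u,w)$. It contains at most a $1/|U|$ fraction of the elements. The $|U|$ sets of a satisfying labeling cover all elements, as one sees by applying $H$ to the label of $w$.

Suppose $\varphi$ is unsatisfiable. We claim that for $1/M\le\alpha\le1/6$, the fraction of elements covered by any $x|U|$ sets is at most

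$$(1-\alpha)x+5\alpha^2. \tag{4.2}$$

Regard the sets as lists of labels. Fix $w$, and let $t_b$ be the fraction of its edges along which some listed label projects to $b$. Put $x_w=\sum_bt_b$, so that $\mathbf E_w[x_w]\le x$.

Covering $(w,H)$ is a union of 3-wise independent events of probabilities $t_b$. If $x_w\le3/2$, the Bonferroni inequality bounds its probability by

$$x_w-\frac{x_w^2-\sum_bt_b^2}2+\frac{x_w^3}6\ \le\ x_w-\frac{x_w^2}4+\max_bt_b\ \le\ (1-2\alpha)x_w+4\alpha^2+\max_bt_b.$$

If $x_w>3/2$, the last expression is at least 1, so the bound still holds.

Lists longer than $M$ account for at most an $x/M$ fraction of the edges. Choosing a random label from each other list, and the best $b$ at each $w$, shows that
$$\mathbf E_w[\max_bt_b]\le x/M+M2^{-\ell}\le\alpha x+\alpha^2.$$
This proves (4.2).

Let $R_0$ be one edge of cost 1, whose lower end is its only leaf set. To form $R_j$, take an edge of cost 1. From its lower end hang one copy of $R_{j-1}$ for each set $(u,a)$, with costs divided by $|U|$. For a sequence of elements $(\omega_1,\dots,\omega_j)$, the leaf set is the union of the sets indexed by $(\omega_2,\dots,\omega_j)$ in the copies whose set contains $\omega_1$. If $\varphi$ is satisfiable, all leaf sets can be met at cost 1 per level.

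Otherwise, we show that a rooted subtree $F$ of $R_j$ meets at most a $144\,c(F)/(j+12)^2$ fraction of the leaf sets. This is clear if $j=0$ or if $F$ has no edge. For the inductive step, apply (4.2) with $\alpha=2/(j+12)$ for each fixed $(\omega_2,\dots,\omega_j)$, and average. The fraction is at most

$$(1-\alpha)\frac{144\,(c(F)-1)}{(j+11)^2}+\frac{20}{(j+12)^2}\ \le\ \frac{144\,c(F)}{(j+12)^2}.$$

Obtain $R$ from $R_h$ by dividing the costs of all edges except those at the last level by $h$. Properties 1 and 2 follow. A leaf edge costs $|U|^{-h}$, which gives property 3. $\square$

### 4.3 The cost of many scales

Let $L$ be a large integer, and put $\eta=L^{-3}$ and $\delta=2^{-10L}$. Take a new game from Lemma 4.1, with $\ell=10L$.

For $1\le j\le L$, let $\mathcal H_j$ be a family of maps $H:\Sigma\to\{0,1\}^L$ of the following kind. The first $j$ bits form a pairwise independent uniform hash of the argument. The other bits form an independent uniform string that does not depend on the argument. Truncated affine maps give such families, as multisets of a common size $(2^L|\Sigma|)^{O(1)}$. Let $\mathcal H$ be their disjoint union.

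For $H\in\mathcal H_j$, $z\in\{0,1\}^L$ and $b\ne b'$,

$$\Pr[H(b)=z]=2^{-L},\qquad \Pr[H(b)=H(b')=z]=2^{-L-j},\qquad \Pr[z\in H(\Sigma)]\le2^{j-L}. \tag{4.3}$$

We build an instance $J$ with one tree for each $z\in\{0,1\}^L$. This tree has three parts.

- A *bridge*, which is an edge of cost $2^{-L}$.
- At one end of the bridge, a copy $(z,u,a)$ of $R$ for every $u\in U$ and $a\in\Sigma_u$, with costs multiplied by $2^{-L}/|U|$.
- At the other end, an *anchor* $(z,w,H)$ for every $w\in W$ and $H\in\mathcal H$. An anchor is a vertex attached by an edge of cost $1/(|W||\mathcal H|)$. It carries $K-1$ leaves on free edges.

There is one group of requirement $K$ for each triple $(e,H,\omega)$, where $e=(u,w)$. It contains the leaves of the anchors $(z,w,H)$ for all $z$. For each $a\in\Sigma_u$, it also contains the set $B_\omega$ of the copy $(H(\pi_e(a)),u,a)$. An anchor thus leaves its groups one member short, as in the integrality gap example of [14].

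We use two versions. In the *deep* version, $R$ comes from Lemma 4.2 with $h=L$. In the *shallow* version, $R=R_0$.

Suppose $\varphi$ is satisfiable, and let $a_u,b_w$ be a satisfying labeling. Buy all bridges, the cheap subtree of each copy $(z,u,a_u)$, and each anchor $(H(b_w),w,H)$ with its leaves. This serves all groups at cost at most 4.

Without a consistent labeling, the groups of $\mathcal H_j$ can be served efficiently only by using roughly $2^j$ labels per vertex, so few values of $j$ can be handled together. The next lemma makes this precise.

**Lemma 4.3.** *Let $\varphi$ be unsatisfiable. Fix $z$, lists $S(u)\subseteq\Sigma_u$ of average size $s$, and a set $\mathcal A$ containing a $\beta$ fraction of $W\times\mathcal H$. Choose $e=(u,w)$ and $H$ uniformly, and call $a\in S(u)$ a* hit *if $H(\pi_e(a))=z$. Then*

$$\Pr[\text{there is a hit and }(w,H)\in\mathcal A]\le\eta(\beta+2^{-L})+O\Big(\frac{\log L}L\Big)2^{-L}s, \tag{4.4}$$

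$$\Pr[\text{there are two hits}]\le\frac6L\,2^{-L}s. \tag{4.5}$$

*Proof.* Put $M=L2^L$. Lists longer than $M$ occur with probability at most $2^{-L}s/L$. We add this amount to both bounds and replace those lists by empty ones.

Let $\theta(w,H)$ be the fraction of edges at $w$ that have a hit. The probability in (4.4) is at most $\eta\beta+\mathbf E[\theta;\theta>\eta]$.

Fix $w$. Let $s_w$ be the average list size over its edges. Let $\kappa_w$ be the expected size of $\pi_e(S(u))\cap\pi_{e'}(S(u'))$ for independent edges $e=(u,w)$ and $e'=(u',w)$. For $H\in\mathcal H_j$, (4.3) gives

$$\mathbf E[\theta]\le2^{-L}\min\{2^j,s_w\},\qquad \mathbf E[\theta^2]\le2^{-L}\big(s_w^22^{-j}+\kappa_w\big).$$

Consequently,

$$\mathbf E[\theta;\theta>\eta]\le2^{-L}\Big(\min\Big\{2^j,\ s_w,\ \frac{s_w^2}{\eta2^j}\Big\}+\frac{\kappa_w}\eta\Big).$$

Split the values of $j$ at $2^j=s_w$ and at $2^j=s_w/\eta$. The two outer ranges give geometric series, so the minima sum to at most $s_w(5+\log(1/\eta))$.

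To bound $\kappa_w$, label each $u$ with a random member of its list. Independently, label each $w$ by choosing a random edge at $w$ and projecting a random listed label along it. The expected fraction of satisfied edges is at least $\mathbf E_w[\kappa_w]/M^2$. So $\mathbf E_w[\kappa_w]\le M^2\delta\le\eta^2$. Averaging over $j$ and $w$ proves (4.4).

For (4.5), fix $u$ with a list of size $p\le M$. By smoothness and (4.3), for $H\in\mathcal H_j$ two hits occur with probability at most
$$2^{-L}\big(\min\{2^j,p^22^{-j}\}+p^2\delta\big).$$
The minima sum over $j$ to at most $4p$, and $p^2\delta\le p/L$. Average over $j$ and $u$. $\square$

**Lemma 4.4.** *If $\varphi$ is unsatisfiable, a subgraph $F$ of $J$ serves at most a $c(F)/\Delta$ fraction of the groups. Here $\Delta=\Omega(\min\{K,L^2/\log L\})$ in the deep version, and $\Delta=\Omega(L/\log L)$ in the shallow version.*

*Proof.* For fixed $\omega$, let $S_z(u)$ list the labels $a$ for which $F$ connects the root of copy $(z,u,a)$ to its set $B_\omega$. Let $s_z$ be the average size of these lists, and put $\bar s=\mathbf E_\omega[2^{-L}\sum_zs_z]$. In the deep version $\bar s\le144\,c(F)/L$, by Lemma 4.2. In the shallow version $\bar s\le c(F)$.

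First consider groups served by a component that contains one of their anchor leaves. This component must contain the anchor's edge and the bridge, and there must be a hit. Apply (4.4) to each $z$ whose bridge lies in $F$, taking for $\mathcal A$ the anchors whose edges lie in $F$. Then $\beta+2^{-L}$ is exactly the cost of these edges and the bridge. The fraction of groups served in this way is at most

$$\eta\,c(F)+O(\bar s\log L/L).$$

Any other served group has $K\ge2$ members from copies of $R$ in one component. The leaf edges of these members lie in $F$.

In the deep version, (4.3) and property 3 of Lemma 4.2 show that a leaf of a copy belongs to a random group with probability at most the cost of its edge. By Markov's inequality, the fraction of these groups is at most $c(F)/K$.

In the shallow version, such a group has two hits in one tree. By (4.5), the fraction of these groups is at most $6\bar s/L$. $\square$

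### 4.4 Proof of Theorem 1.2

We use the logarithmic hardness of set cover [5, 15]. It gives a polynomial-time reduction from a formula $\psi$ to a set system and an integer $k$. If $\psi$ is satisfiable, $k$ sets cover all elements. Otherwise every cover has $\Omega(k\log|\psi|)$ sets.

Take $L=\lceil\log|\varphi|\rceil^C$ for a large integer constant $C$. Apply the reduction to $\varphi$ padded to size $2^L$, obtaining a set system $\mathcal S$.

Take a copy $J_X$ of $J$ for each $X\in\mathcal S$. For each element $o$ and each group $i$ of $J$, form a group of requirement $K$. It is the union of the copies of group $i$ in all $J_X$ with $o\in X$.

If $\varphi$ is satisfiable, the optimum is at most $4k$. Otherwise, take any feasible solution. For each $i$, the sets $X$ for which group $i$ is served within $J_X$ form a cover. Averaging over $i$, the fractions of groups served in the copies sum to $\Omega(kL)$. By Lemma 4.4, the solution costs $\Omega(kL\Delta)$. Joining the components by edges of cost $kL^4$ turns the graph into a tree and preserves the gap $\Omega(L\Delta)$.

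For $a\le1$, use the shallow version with $K=2$. For $a>1$, use the deep version with $K=\lfloor L^{\min\{a,2\}}\rfloor$, first decreasing $a$ slightly if it is irrational. In both cases the gap is $\Omega(L^{\gamma(a)}/\log L)$.

The instance has quasi-polynomial size, and

$$L\le\log n\le L\log L\,\log^{O(1)}|\varphi|\le L^{1+O(1/C)}.$$

Thus $K\le\max\{2,\log^an\}$, and for large $C$ the gap exceeds $\log^{\gamma(a)-\epsilon}n$. An algorithm with that ratio would decide $\varphi$ in quasi-polynomial time, contrary to (H). $\square$

## 5 Extensions

### 5.1 General graphs

We use Theorem 3(ii) of Belgi and Nutov [1]. Let a reward on vertex sets be a sum of $s$ capped nonnegative additive functions. Given a root and a length bound, their deterministic polynomial-time algorithm finds a closed walk through the root within that bound. Its reward is within a factor $\rho=O(\log s)$ of the best possible.

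The argument below combines this with the grouping by scales of [3]. Keeping the deficits fixed during an attempt follows [1, Proposition 5].

*Proof of Theorem 1.3.* Guess $r,d,B$ as in Section 2.1. Run the ellipsoid method on variables $x_e,z_v,y_i\in[0,1]$, starting with the constraints

$$\sum_ec_ex_e\le B,\qquad \sum_iy_i\ge d,\qquad \sum_{e\in\partial Q}x_e\ge z_v\quad(v\in Q\subseteq V\setminus\{r\}).$$

Given a point satisfying these, we either find a good tree or separate the point from $T^*$.

By (1.1), there is a power of two $\tau$ such that $I=\{i:y_i\ge\tau\}$ has $\tau|I|\ge d/(2\lambda)$. Let $A=\{v:z_v\ge\tau/2\}$. The vector $2x/\tau$ satisfies the cut relaxation of Steiner tree on $A\cup\{r\}$. So we can connect this set at cost at most $4B/\tau$ [9].

Put $q_i=k_i-|g_i\cap A|$ and $C=\emptyset$. Call $i\in I$ *open* while $|g_i\cap C|<q_i$. As long as more than $|I|/2$ groups are open, find a closed walk through $r$ of length at most $2B$ for the reward

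$$f(X)=\sum_{i\text{ open}}\min\Big\{1,\ \frac{|(X\cap g_i)\setminus(A\cup C)|}{q_i}\Big\}.$$

If the walk earns at least $\tau|I|/(4\rho)$, buy it and add its vertices outside $A$ to $C$. Otherwise $f(T^*)<\tau|I|/4$, and we abandon the attempt and return the inequality

$$\sum_{i\text{ open}}\Big(y_i-\frac1{q_i}\sum_{v\in g_i\cap C}z_v\Big)\le\frac{\tau|I|}4. \tag{5.1}$$

At $T^*$, each summand is at most the corresponding term of $f(T^*)$, so (5.1) holds. At the current point, each summand is at least $\tau/2$, so (5.1) fails. The inequality has polynomial encoding length. Hence some attempt runs to completion after polynomially many cuts.

In that attempt each group contributes less than 2 to the rewards of the walks bought. So at most $8\rho/\tau$ walks are bought. The result serves at least $|I|/2$ groups at cost $O(\rho B/\tau)$, and its density is $O(\rho\lambda B/d)$. Section 2.1 gives the ratio $O(\rho\lambda^2)=O(\log^3m)$. $\square$

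### 5.2 Bundles

*Proof of Theorem 1.4.* For the algorithm, use one variable $y_i$ per bundle, and call a bundle open while one of its groups is open. In the reward and in (5.1), let the term of a bundle be the average of the terms of its open groups. The separation argument is unchanged.

The group of a bundle that closes $j$th from last always has weight at most $1/j$. So a bundle earns $O(\log n)$ in total, and the number of walks grows by this factor. With $\rho=O(\log n)$, the ratio is $O(\log^4n)$.

For the lower bound, modify the deep version of $J$. Replace each copy $(z,u,a)$ by copies $(z,u,a,X)$ for all $X\in\mathcal S$, with costs further divided by $k$. The bundle $(e,H,\omega)$ has the following groups, each of requirement 1.

- One group consists of the anchors $(z,w,H)$ for all $z$.
- For each element $o$ of the set system, one group is the union of the sets $B_\omega$ in the copies $(H(\pi_e(a)),u,a,X)$, over all $a$ and all $X\ni o$.

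If $\varphi$ is satisfiable, we buy only copies with $X$ in a cover of size $k$. All bundles are then served at cost at most 4.

Otherwise, every cover has at least $gk$ sets, where $g=\Omega(L)$. Fix a subgraph $F$ and an index $\omega$. Let $\zeta(z,u,a)$ be $1/(gk)$ times the number of copies $(z,u,a,X)$ in which $F$ connects the root to $B_\omega$. A bundle served in tree $z$ uses the bridge and its anchor's edge. Moreover, the values $\zeta(z,u,a)$ with $H(\pi_e(a))=z$ sum to at least 1.

Put each $a$ in $S_z(u)$ independently with probability $\min\{1,\zeta(z,u,a)\}$. Every served bundle then has a hit with probability greater than $1/2$. By Lemma 4.2, the expectation of $\bar s$ is at most $144\,c(F)/(gL)$. Applying (4.4) as in Lemma 4.4, the fraction of bundles served is $O(c(F)\log L/L^3)$.

Finally, apply the composition of Section 4.4, taking the union over copies separately for each group of a bundle. The gap is $\Omega(L^4/\log L)$, with the same bounds on $\log n$. $\square$
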